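# Optimal Estimation of Phase Start and End Times of Periodic Traffic Light Plans under Unknown Day Shifts

Claude

*Autonomous unpublished manuscript*

***Abstract*— Traffic light plans can be learned from vehicle trajectories, but a single day provides few trajectories and the plan is shifted by an unknown amount every day. We determine, up to constant factors, how accurately the start and end times of the phases can be estimated from $m$ days with $n\ge1$ expected vehicles each. We assume a known cycle time and Poisson crossings. Their unknown common intensity is piecewise $\beta$-Hölder and of bounded variation, with jumps that are separated and bounded below in size. Under a quantitative condition that excludes a shorter period, the minimax error is of order $1/(n\sqrt m)+(n^3m)^{-(\beta+1)/(2\beta+3)}$. If each movement has one green interval and no vehicle crosses on red, it is of order $1/(n\sqrt{m\log 2m})$. With one green interval per movement, a single formula gives the exact order for every level of crossings on red up to a fixed fraction of the green level. The estimator is given the parameters of the class but not the intensity.**

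## I. Introduction

Improving a traffic light begins with knowing when each of its movements turns green and red. These times are often inferred from the trajectories of a small sample of the vehicles [2], [3], [4], so data from many days must be combined.

Rottenstreich et al. [1] observed that a periodic plan may be shifted arbitrarily from one day to the next. They proposed a Poisson model and a method for estimating the shifts, with the goal of aligning the days and learning the plan. They left the estimation of the start and end times of the phases as future work. That problem is the subject of this paper.

Alignment has a basic limit. Rotating a day with $n$ expected vehicles by $\delta$ changes its intensity by $O(n\delta)$ in $L^1$. Its shift therefore cannot be found with error below order $1/n$, however many other days are available. With known shifts, $m$ days would locate the phases at the classical change-point rate $1/(nm)$ [5]. We find how much of the gap between $1/n$ and $1/(nm)$ can be closed.

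The closest statistical work estimates the whole signal. Bigot et al. [6] treat shifted Poisson processes when the shifts have a known density with nonvanishing Fourier coefficients, which excludes arbitrary or uniform shifts. Multi-reference alignment [7], [8], [9] treats unknown shifts under Gaussian noise. To our knowledge, the optimal accuracy of jump locations under arbitrary shifts was not known, even for fixed $n$.

Two features of our rates have precedents in other models. The exponent $(\beta+1)/(2\beta+3)$ arises in locating a jump after a *known* smoothing of order one [10], [11], [12]. The factor $\sqrt{m\log m}$ arises in locating an endpoint at which a density vanishes linearly [13]. We borrow the zero-crossing principle from [11], [12] and an interpolation argument from Wu and Yang [15].

**Contributions.** Under the smoothness and separation assumptions of Section II, we prove matching upper and lower bounds for all $n\ge1$, $m\ge1$ and $\beta>0$.

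- For a general intensity whose jumps can be told apart, the optimal error is $1/(n\sqrt m)$ up to $m=n^{2\beta}$ days. Beyond that it is $(n^3m)^{-(\beta+1)/(2\beta+3)}$. Phases of equal length and vanishing Fourier coefficients are allowed.
- For one green interval per movement, we also find the dependence on the level of crossings on red. When there are none, the error is $1/(n\sqrt{m\log 2m})$ for every $\beta$. Any fixed positive level eventually changes the exponent of $m$.
- In the latter class, the same accuracy is attainable when the intensity changes arbitrarily between days, provided that crossings on red are rare enough or $n$ is at least a constant multiple of $\log m$.

**Terminology.** A *movement* is a stream of vehicles that use the same entry and exit. The *profile* is the distribution of a vehicle's movement and of its crossing time within the cycle. A *switch* is a jump of the profile of a movement, such as the start or end of its green. A *stray* is a crossing recorded on red.

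TABLE I. MAIN NOTATION

| Symbol | Meaning |
|---|---|
| $m$ | number of days |
| $n$ | lower bound on the expected vehicles per day |
| $s_i$ | shift of day $i$ |
| $\Lambda_j$, $S_j$ | profile and switches of movement $j$ |
| $\beta$ | smoothness between switches |
| $\rho$ | level of strays |
| $\varepsilon_\rho$ | optimal error, defined after (2) |

## II. The Switching Times Estimation Problem

**Problem Statement.** Take the cycle time as the unit, so that times lie on the circle $\mathbb R/\mathbb Z$. A profile is a tuple $\Lambda=(\Lambda_1,\dots,\Lambda_J)$ of nonnegative functions with $\sum_j\int\Lambda_j=1$. On day $i$, the crossings of movement $j$ form a Poisson process with intensity $\gamma_i\Lambda_j(t-s_i)$. These processes are independent. The profile, the shifts $s_i$ and the volumes $\gamma_i\ge n\ge1$ are unknown. For $J=1$ this is the model of [1], before binning.

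Fix constants $\beta>0$, $0<a\le1/(8J)$ and $L\ge L_0(\beta)$, with $L_0(\beta)\ge1$ sufficiently large. Decreasing $a$ or increasing $L$ only weakens Assumptions 1 and 2 below.

**Assumption 1.** Each $\Lambda_j$ has a nonempty set $S_j$ of switches, at least $a$ apart, with jumps of size at least $a$. Between switches, its derivatives of orders $0,\dots,\lceil\beta\rceil-1$ are bounded by $L$. The last of them is Hölder with exponent $\beta+1-\lceil\beta\rceil$ and constant $L$. The total variation of $\Lambda_j$ is at most $L$.

For a tuple of functions or measures, let $\|\cdot\|_*$ be the largest absolute mass that one component gives to an arc.

**Assumption 2.** For distinct switches $\tau,\sigma$ of the same movement, $\|\Lambda(\cdot+\tau)-\Lambda(\cdot+\sigma)\|_*\ge a$.

Every piecewise smooth profile with no shorter period satisfies this for some $a>0$.

**Assumption 3.** Each movement has two switches, the start and the end of its green arc. We have $\Lambda_j\ge2a$ on this arc and $\Lambda_j\le a\rho$ outside it, where $\rho\in[0,1]$.

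Let $\mathcal P$ be the class given by Assumptions 1 and 2, and $\mathcal G_\rho$ the class given by Assumptions 1 and 3. When treating $\mathcal P$ we set $\rho=1$.

The switches are identifiable only up to a common rotation. The error of estimated sets $\hat S_j$ is therefore
$$\min_s\max_j d_{\rm Hausdorff}(\hat S_j,S_j+s).$$
The *minimax error* $R$ of a class is the infimum of the errors that an estimator can guarantee with probability $0.9$, over all profiles in the class, all shifts and all volumes. Estimators may be randomized and may use $n,\rho,J,\beta,a,L$. The constants $c,C$, and those implicit in $O(\cdot)$ and $\asymp$, depend only on $J,\beta,a,L$.

**Example 1.** Two movements share a 90-second cycle, with greens $[0,45)$ and $[45,90)$. For the first movement, the time from start to end equals the time from end to start. A difference of two crossing times does not show which of these it reflects. Such coincidences degrade recovery from pair correlations alone [14]. Both classes allow them.

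To state the optimal error, define
$$\Gamma(\varepsilon)=\log\left(1+\frac{\min\{1,\,n\varepsilon^{1/(\beta+1)}\}}{\rho+n\varepsilon}\right),\qquad \Psi(\varepsilon)=mn^2\varepsilon^2\,\Gamma(\varepsilon).\tag{1}$$
Multiplying $\varepsilon$ by $t\ge1$ lowers the fraction by a factor of at most $t$. By concavity of the logarithm,
$$\Psi(t\varepsilon)\ge t\,\Psi(\varepsilon)\qquad(t\ge1).\tag{2}$$
Let $\varepsilon_\rho$ be the unique solution of $\Psi(\varepsilon)=1$. Evaluating $\Psi$ at $1/(nm)$ and $1/n$ gives
$$1/(nm)\le\varepsilon_\rho\le3/n.\tag{3}$$

## III. The Proposed Three-Step Approach

### A. Overview of the Approach

We estimate distances between switches from pairs of vehicles observed on the *same* day, whose shift cancels.

- **Step I** - Locate a switch on each day to within order $1/n$.
- **Step II** - Around this location, compute pair statistics that measure the distance to a second switch, with no bias from the error of Step I.
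- **Step III** - Remove the contribution of other pairs of switches at a similar distance, and find the distance by bisection.

Set $q=\lceil\beta\rceil+1$, $K=\lfloor1/a\rfloor$ and $k_0=2qK$. We fix a large constant $A$, and then a constant $n_0$ that is large in terms of $A$. In the lemmas and their proofs, constants that depend on $A$ are written $C_A$.

We describe the steps as if each day supplied $2k_0+3$ independent *batches*, each consisting of exactly $n\ge n_0$ independent draws from its shifted profile. Appendix E reduces the original problem to this one.

### B. Step I - locating a switch on a single day

Choose $r_0\le a/(100L)$ so small that each $\Lambda_j$ oscillates by at most $a/8$ on any switch-free arc of length $2r_0$. The *scales* are the numbers $r=r_02^{-l}>A/(2n)$, $l\ge0$. For a batch with counting measures $N_j$, put
$$Z_j(x,r)=\frac{N_j(x,x+r]-N_j(x-r,x]}{nr}.$$
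Call $x$ a *candidate* of movement $j$ if $|Z_j(x,r)|\ge a/2$ at every scale. Its sign is that of $Z_j(x,r_0)$.

One batch of the first day is the *pilot*. From its candidates we keep a maximal $a/2$-separated set for each movement. These points name the switches and give first estimates of their positions and signs.

The *locator* of a switch $\tau\in S_j$ uses fresh data as follows.

- In $\mathcal P$, it returns a candidate $x$ of movement $j$ that passes a comparison. The empirical measure centered at $x$ must be within $a/2$, in $\|\cdot\|_*$, of the pilot's empirical measure centered at its estimate of $\tau$.
- In $\mathcal G_\rho$, only starts are located. Let $\tilde g$ be the pilot's estimate of the green length. The locator picks a positive candidate $x$. It returns $x$ if, in a second batch, every subarc of $[x,x+\tilde g]$ of length $a/4$ contains a crossing of movement $j$.

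Otherwise the locator abstains. We rotate its input by an independent uniform angle and rotate its output back, so that the law of its error is the same on all days. In the analysis, times on day $i$ are measured relative to $s_i$.

**Lemma 1.** *(i) With probability at least $1-Ce^{-cA}$, a batch has the following properties. Every switch is a candidate. Every candidate is within $A/n$ of a switch and has the sign of its jump. The empirical measure is within $a/16$ of $\Lambda$ in $\|\cdot\|_*$.*

*(ii) Given a pilot with these properties, the locator returns a point within $A/n$ of $\tau$ with probability at least $3/4$. In $\mathcal G_\rho$, it returns a point farther than $a/2$ from $\tau$ with probability at most $C\rho e^{-cn}$.*

The proof is in Appendix A. From now on we condition on such a pilot.

### C. Step II - measuring the distance between two switches

Take $\tau\in S_j$ and $\tau'\in S_{j'}$, with signed jumps $\Delta$ and $\Delta'$. In $\mathcal G_\rho$, let $\tau$ be a start and $\tau'$ an end. We seek $D=\tau'-\tau$, given a trial value $u$ with $|u-D|\le\ell\le4A/n$.

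Let $h_0=A^2/n$. Fix a smooth $w:\mathbb R\to[0,1]$, supported in $[-1,1]$ and equal to $1$ on $[-\frac12,\frac12]$. On each day, run $k_0$ independent locators of $\tau$, with outputs $\hat\theta_l$. Form the windows
$$W_k(x)=\prod_{l=1}^k w\big((x-\hat\theta_l)/h_0\big),\qquad k=1,\dots,k_0,$$
where an abstention gives a zero factor. Then $\mathbb EW_k=U^k$ for $U=\mathbb EW_1$. By Lemma 1,
$$U(\tau)\ge\tfrac34,\qquad U(\sigma)\le\tfrac14\quad(\sigma\in S_j\setminus\{\tau\}).\tag{4}$$

Fix a smooth $G$, supported in $[-1,1]$ and equal to $v^{2q-1}/(2q-1)!$ on $[-\frac12,\frac12]$. With $G_h(v)=h^{2q-1}G(v/h)$, define
$$H_{k,h}(x,y)=\partial_x^q\,\partial_y^q\big[W_k(x)\,G_h(y-x-u)\big].\tag{5}$$
The window is placed *inside* the derivatives. This lets it vary on the scale $1/n$ while the bias depends only on the smoothness of the profile.

Set
$$h_+=\min\{h_0,(\ell/A)^{1/(\beta+1)}\},\qquad\eta=2\ell+\rho/n,\qquad h_-=\min\{h_+,\eta\}.$$
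Since $A$ and $n_0$ are large, $h_-\ge2\ell$. Let $H_k$ be the average of $H_{k,h}$ over the $M$ bandwidths $h=h_+2^{-l}\ge h_-$, $l\ge0$. This average yields the logarithm in (1).

Finally, let $T_k$ be the average over the days of $n^{-2}\sum_{x,y}H_k(x,y)$. Here $x$ runs over the crossings of movement $j$ in one fresh batch, and $y$ over those of movement $j'$ in another. The shifts cancel in this statistic.

To describe its mean, let $\mathcal F$ be the family of functionals on polynomials of the form
$$\Phi(p)=\sum_{l=1}^K\sum_{b=0}^{q-1}d_{l,b}\,p^{(b)}(z_l),\qquad z_1\in[\tfrac34,1],\quad z_2,\dots,z_K\in[0,\tfrac14],$$
with real coefficients. Write $d(\Phi)=d_{1,0}$.

**Lemma 2.** *There is $\Phi\in\mathcal F$ such that $\mathbb ET_k=\Phi(z^k)+O(\ell/A)$ for $1\le k\le k_0$, and*
$$d(\Phi)=(-1)^{q-1}\Delta\Delta'\,(D-u)+O\big((D-u)^2\big).$$

**Lemma 3.** *For $1\le k\le k_0$, we have $\operatorname{Var}T_k\le C_A\,\ell^2/\Psi(\ell)$.*

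The proofs are in Appendices B and C.

### D. Step III - from pair statistics to switching times

The nodes $z_2,\dots,z_K$ represent days on which the locators chose a wrong switch. For bounded $n$, this can happen on a constant fraction of the days. Although the nodes are unknown and may coincide, their contribution can be removed stably.

**Lemma 4.** *For all $\Phi,\hat\Phi\in\mathcal F$,*
$$|d(\Phi)-d(\hat\Phi)|\le C\max_{1\le k\le k_0}|\Phi(z^k)-\hat\Phi(z^k)|.$$

Begin with the arc of length $4A/n$ centered at the pilot's estimate of $D$. Let $C_1$ be a large constant. While the current arc has length $\ell\ge C_1\varepsilon_\rho$, do the following.

1. Let $u$ be the point nearest to its midpoint in a fixed grid of $\lceil8/\ell\rceil$ equally spaced points.
2. Choose $\hat\Phi\in\mathcal F$ that minimizes $\max_k|\hat\Phi(z^k)-T_k|$ to within $\ell/A$.
3. Keep the right three quarters of the arc if $(-1)^{q-1}\operatorname{sign}(\Delta\Delta')\,d(\hat\Phi)>0$. Otherwise keep the left three quarters.

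The midpoint of the last arc estimates $D$. We do this for all pairs of distinct switches in $\mathcal P$, and for all start-end pairs in $\mathcal G_\rho$. In both cases the pairs form a graph of diameter at most two. We place one switch at zero and position the others along shortest paths.

**Theorem 1.** *For all $n\ge1$, $m\ge1$ and $\rho\in[0,1]$,*
$$R(\mathcal G_\rho)\le C\varepsilon_\rho\qquad\text{and}\qquad R(\mathcal P)\le C\varepsilon_1.$$

When the locators rarely choose a wrong switch, the days need not share a profile.

**Theorem 2.** *There is $c>0$ with the following property. Suppose that $\rho\le e^{cn}/m$, and that each day has its own arbitrary profile in $\mathcal G_\rho$, with the same green arcs on all days. Then some estimator has error at most $C\varepsilon_\rho$ with probability at least $0.9$.*

Lemma 4 and the two theorems are proved in Appendices D–F.

### E. Explicit Parameter Dependence

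Substituting in (1) and using (2) gives the following orders.

| Regime | Order of $\varepsilon_\rho$ |
|---|---|
| $\rho=0$ | $1/(n\sqrt{m\log 2m})$ |
| $\rho=1$ and $m\le n^{2\beta}$ | $1/(n\sqrt m)$ |
| $\rho>0$ and $m\ge n^{2\beta}\rho^{-2\beta-2}$ | $\big(\rho/(n^3m)\big)^{(\beta+1)/(2\beta+3)}$ |

In particular,
$$\varepsilon_1\asymp\frac1{n\sqrt m}+(n^3m)^{-(\beta+1)/(2\beta+3)}.$$
For fixed $n$ and a piecewise Lipschitz profile, the order is $(m\log 2m)^{-1/2}$ without strays and $m^{-2/5}$ at any fixed positive level of strays.

## IV. Optimality Evaluation

No estimator improves on these rates.

**Theorem 3.** *For all $n\ge1$, $m\ge1$ and $\rho\in[0,1]$, we have $R(\mathcal G_\rho)\ge c\varepsilon_\rho$ and $R(\mathcal P)\ge c\varepsilon_1$. This holds even if all volumes equal $n$ and the shifts are independent and uniform. Consequently,*
$$R(\mathcal G_\rho)\asymp\varepsilon_\rho\qquad\text{and}\qquad R(\mathcal P)\asymp\varepsilon_1.$$

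The proof, in Appendix G, shortens a green arc and returns the lost mass as a smooth bump near its end. After averaging over the shift, an isolated vehicle carries no evidence of the change. Evidence comes only from two vehicles that are very close together or almost one green length apart. Strays provide another explanation for the second kind of pair.

## V. Conclusions

We determined the minimax error of phase start and end times under arbitrary day shifts, for the classes $\mathcal P$ and $\mathcal G_\rho$. A bounded number of vehicles per day suffices to learn these times at a polynomial rate in the number of days, although no individual shift can then be estimated consistently.

The results concern rates. The constants are not optimized, and for small $n$ the estimator uses only unusually busy days. We have not treated adaptation to unknown $\beta$ and $\rho$, errors in the recorded crossing times, or changing profiles outside the condition of Theorem 2.

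## Appendix

### A. Proof of Lemma 1

*(i)* Let $\mathcal E_r$ be the event that $|N_j(I)/n-\int_I\Lambda_j|\le ar/16$ for every $j$ and every arc $I$ lying within distance $3r$ of a point of $S_j$. For $r=r_0$, require this for all arcs.

Cover the relevant region by a bounded number of cells of length at most $ar/(100L)$. Each arc lies between two unions of cells whose masses differ by at most $ar/50$. Bernstein's inequality for the cell counts gives $\Pr(\mathcal E_r^c)\le Ce^{-cnr}$. All the events therefore hold with probability at least $1-Ce^{-cA}$.

On these events, $Z_j(\tau,r)$ is within $3a/8$ of the jump at a switch $\tau$, so $\tau$ is a candidate. If $\operatorname{dist}(x,S_j)\in(r,2r]$, then $|Z_j(x,r)|\le a/4$. The same bound holds with $r=r_0$ if $\operatorname{dist}(x,S_j)>r_0$. The smallest scale is at most $A/n$, so all candidates are within $A/n$ of a switch.

The event $\mathcal E_{r_0}$ alone puts every candidate $x$ within $r_0$ of a switch. It also puts $Z_j(x,r_0)$ within $3a/8$ of a nonnegative multiple of that switch's jump, so the sign is correct. The bound in $\|\cdot\|_*$ follows from $\mathcal E_{r_0}$ as well.

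*(ii)* In $\mathcal P$, an empirical measure as in (i), centered within $r_0$ of a switch $\sigma$, is within $a/16+Lr_0\le a/8$ of $\Lambda(\cdot+\sigma)$. Its distance to the centered pilot is thus at most $a/4$ if $\sigma=\tau$. Otherwise it is at least $3a/4$, by Assumption 2. Hence the locator succeeds on the event in (i).

In $\mathcal G_\rho$, on that event the chosen point $x$ is within $A/n$ of $\tau$. Partition the green arc into a bounded number of equal cells of length at most $a/16$. With probability at least $1-Ce^{-cn}$, the second batch has a crossing of movement $j$ in each cell, and then $x$ is returned.

A point farther than $a/2$ from $\tau$ is chosen only if $\mathcal E_{r_0}$ fails. For such $x$, the arc $[x,x+\tilde g]$ contains a red arc of length $a/4$. Indeed, if $x$ is red, its initial part will do. If $x$ is green, it extends past the end of the green by at least $a/2-2A/n\ge a/4$. The second batch has a crossing of movement $j$ there with probability at most $n\rho$. The probability of returning a far point is therefore at most $Cn\rho e^{-cn}$, and decreasing $c$ absorbs the factor $n$. ∎

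### B. Proof of Lemma 2

Let $c_{\sigma,b}$ be the jump of $\Lambda_j^{(b)}$ at $\sigma$, for $0\le b\le q-2$. With the Bernoulli polynomials $B_b$ and the fractional part $\{\cdot\}$, put
$$P(t)=-\sum_{\sigma\in S_j}\sum_{b=0}^{q-2}c_{\sigma,b}\frac{B_{b+1}(\{t-\sigma\})}{(b+1)!}.$$
Then $P$ has bounded variation and the same jumps $c_{\sigma,b}$. So $f=\Lambda_j-P$ is $\beta$-Hölder on the whole circle, with bounded norm. As a distribution,
$$P^{(q)}=\sum_{\sigma,b}c_{\sigma,b}\,\delta_\sigma^{(q-1-b)}.$$
Decompose $\Lambda_{j'}=\tilde P+\tilde f$ in the same way, with jumps $\tilde c_{\sigma',b'}$.

Fix a bandwidth $h$ and let $F(x,y)=U(x)^kG_h(y-x-u)$. Its contribution to $\mathbb ET_k$ is the integral of $\partial_x^q\partial_y^qF$ against
$$\Lambda_j\otimes\Lambda_{j'}=P\otimes\tilde P+f\otimes\Lambda_{j'}+P\otimes\tilde f.$$

We first bound the last two terms. Take a smooth partition of unity $\chi_l(x)$ at scale $h$. Each $\chi_lF$ is supported in a product $I_l\times I_l'$ of arcs of length $O(h)$, and both families of arcs have bounded overlap. Since $h\le h_0$, we have $|\partial_x^q\partial_y^q(\chi_lF)|\le C/h$. This function annihilates polynomials of degree less than $q$ in either variable. Its integral against any $g\otimes\tilde g$ is therefore at most
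$$Ch\,e(g,I_l)\,e(\tilde g,I_l')$$
in absolute value, where $e$ denotes the error of best uniform approximation by such polynomials.

For $f$ and $\tilde f$, each error is $O(h^\beta)$. For $P$ and $\Lambda_{j'}$, the errors sum over $l$ to $O(1)$, by bounded variation. The two terms thus contribute $O(h^{\beta+1})=O(\ell/A)$.

Integration by parts shows that the first term equals
$$\sum_{\sigma,\sigma',b,b'}(-1)^{b+b'}c_{\sigma,b}\,\tilde c_{\sigma',b'}\;\partial_x^{q-1-b}\partial_y^{q-1-b'}\big[p(U(x))\,G_h(y-x-u)\big](\sigma,\sigma')\tag{6}$$
with $p(z)=z^k$. Define $\Phi(p)$ as the average of (6) over the bandwidths. By the chain rule and (4), $\Phi\in\mathcal F$, with nodes $U(\sigma)$.

The coefficient $d(\Phi)$ of $p(U(\tau))$ is obtained by keeping $\sigma=\tau$ and setting $p\equiv1$. Only $\sigma'=\tau'$ then contributes, because $h+\ell<a$. For $|v|\le\ell$, every bandwidth has $G_h(v)=v^{2q-1}/(2q-1)!$. The term $b=b'=0$ is therefore $(-1)^{q-1}\Delta\Delta'(D-u)$, and the others are $O((D-u)^2)$. ∎

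### C. Proof of Lemma 3

Consider one day and condition on its windows. By the variance decomposition of a two-sample U-statistic, the second moment of the day's statistic is at most
$$\begin{aligned}&\frac1{n^2}\iint H_k^2\Lambda_j\Lambda_{j'}+\frac1n\int\Big(\int H_k\Lambda_{j'}\,dy\Big)^2\Lambda_j\,dx\\&\quad+\frac1n\int\Big(\int H_k\Lambda_j\,dx\Big)^2\Lambda_{j'}\,dy+\Big(\iint H_k\Lambda_j\Lambda_{j'}\Big)^2.\end{aligned}\tag{7}$$
Write $v=y-x-u$. Let $\chi(x)=\mathbf 1\{|x-\hat\theta_1|\le h_0\}$, with $\chi=0$ on abstention. By (5),
$$|H_{k,h}|\le Ch^{-1}\chi(x)\,\mathbf 1\{|v|\le h\},$$
and $H_{k,h}$ integrates to zero in each variable.

Hence $|\int H_{k,h}\Lambda_{j'}dy|$ is at most $C$ times the oscillation of $\Lambda_{j'}$ on $[x+u-h,x+u+h]$. By bounded variation, this function of $x$ has $L^1$ norm $O(h)$ and $L^2$ norm $O(\sqrt h)$. The same holds with the variables exchanged. Summing geometric series over the bandwidths bounds the last three terms of (7) by
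$$C(h_+/n+h_+^2)/M^2\le C_A/(n^2M^2).\tag{8}$$

For the first term, we claim that for $|v|\le h_+$,
$$\mathbb E\int\chi(x)\Lambda_j(x)\Lambda_{j'}(x+u+v)\,dx\le C_A(|v|+\eta).\tag{9}$$
The integral is always at most $Ch_0$. This proves (9) in $\mathcal P$, where $\rho=1$.

In $\mathcal G_\rho$, the event $|\hat\theta_1-\tau|>a/2$ contributes at most $C\rho h_0$, by Lemma 1. Outside this event, $\chi(x)=1$ implies that $x$ is within $a$ of the start $\tau$ and $x+u+v$ is within $a$ of the end $\tau'$. Both are green only if $0\le x-\tau\le\ell+|v|$. For all other such $x$, the product of the profiles is at most $C\rho$. This proves (9).

Summing over bandwidths gives $|H_k|\le C\chi(x)/\big(M(|v|+h_-)\big)$, with support in $|v|\le h_+$. The expectation of the first term of (7) is thus at most
$$\frac{C_A}{n^2M^2}\int_0^{h_+}\frac{v+\eta}{(v+h_-)^2}\,dv.$$
If $\eta\le h_+$, this is at most $C_A/(n^2M)$, and $M\asymp\log(1+h_+/\eta)$. If $\eta>h_+$, then $M=1$ and it is at most $C_A\eta/(n^2h_+)$. In both cases this term and (8) are at most
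$$\frac{C_A}{n^2\log(1+h_+/\eta)}\le\frac{C_A}{n^2\,\Gamma(\ell)}.$$
Averaging over $m$ independent days completes the proof. ∎

### D. Proof of Lemma 4

We use Hermite interpolation as in [15]. Fix a smooth function $\zeta$ on $[0,1]$ that vanishes on $[0,\frac13]$ and equals $1/z$ on $[\frac23,1]$. List the nodes of $\Phi$ and of $\hat\Phi$, each $q$ times. Let $\pi$ be the Hermite interpolant of $\zeta$ at these $k_0$ nodes.

A divided difference of order $i$ is at most $\|\zeta^{(i)}\|_\infty/i!$ in absolute value, wherever the nodes lie. By Newton's formula, $\pi$ has bounded coefficients. Hence $p(z)=z\pi(z)$ is a combination of $z,\dots,z^{k_0}$ with bounded coefficients.

Up to order $q-1$, the polynomial $p$ agrees with $1$ at the nodes in $[\frac34,1]$ and with $0$ at the others. So $\Phi(p)=d(\Phi)$ and $\hat\Phi(p)=d(\hat\Phi)$, which gives the claim. ∎

### E. Proof of Theorem 1

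*Reduction to batches.* Put $b_0=2k_0+3$ and $n'=\max\{n_0,\lfloor n/(2b_0)\rfloor\}$. Keep the $m'$ days with at least $b_0n'$ vehicles. Given the counts, the vehicles of a day are independent draws from its shifted profile. Each kept day therefore supplies $b_0$ batches of size $n'$.

If $n\ge2b_0n_0$, a day is discarded with probability at most $4/n$. Then $m'\ge m/2$ with probability at least $0.99$, by Markov's inequality. If $n<2b_0n_0$, a day is kept with probability bounded below by a constant. Then $m'\ge cm$ with probability at least $0.99$, once $m$ exceeds a constant. In the remaining case $n$ and $m$ are bounded, and the theorem follows from (3).

Replacing $(n,m)$ by $(n',m')$ changes $\Psi$ by a bounded factor. By (2), the same is true of $\varepsilon_\rho$. We drop the primes.

*Bisection.* By Lemma 1, the pilot succeeds with probability at least $0.99$, and then the initial arc contains $D$. Suppose that $D$ is first lost at a stage of length $\ell$. The point $u$ is within $\ell/16$ of the midpoint, so $\ell/8\le|D-u|\le\ell$ and the sign of $D-u$ was misjudged. Since $|\Delta\Delta'|\ge a^2$ and $\ell$ is small, Lemmas 2 and 4 give
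$$a^2\ell/16\le|d(\hat\Phi)-d(\Phi)|\le C\Big(\max_k|T_k-\mathbb ET_k|+\ell/A\Big),$$
where expectations are taken with $u$ held fixed. The constant $C$ does not depend on $A$. For large $A$, some $T_k$ must therefore deviate from its mean by $c\ell$.

Only a bounded number of points of the fixed grid lie within $\ell$ of $D$. By Lemma 3, Chebyshev's inequality and (2), such a deviation occurs at one of them with probability at most
$$C_A/\Psi(\ell)\le C_A\varepsilon_\rho/\ell.$$
The lengths decrease geometrically and are at least $C_1\varepsilon_\rho$. Summing over the stages and the bounded number of pairs gives at most $C_A/C_1$, which is below $0.05$ for large $C_1$.

Thus, with probability at least $0.9$, all estimated distances have error at most $C_1\varepsilon_\rho$. Every switch is then placed to within $2C_1\varepsilon_\rho$. ∎

### F. Proof of Theorem 2

Use the same procedure with $T_1$ in place of $d(\hat\Phi)$. The locator for $\mathcal G_\rho$ takes only the green length from the pilot. The reduction to batches, Lemmas 1 and 3, and the derivation of (6) therefore apply to each day with its own profile and its own function $U$. Since $n'\ge n/(4b_0)$ and $m'\le m$, a small enough $c$ in the hypothesis ensures that the probability of a far output in Lemma 1 is at most $C/m$ after the reduction.

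Consider (6) with $p(z)=z$. Using $|U^{(b)}|\le Ch_0^{-b}$, the terms with $\sigma=\tau$ sum to
$$(-1)^{q-1}\Delta\Delta'U(\tau)(D-u)+O(\ell^2/h_0).$$
Here $\ell^2/h_0\le4\ell/A$, and $\Delta\Delta'U(\tau)\le-3a^2/4$ on every day.

At the other switch $\sigma$ of movement $j$, only far outputs contribute to $U$, so $|U^{(b)}(\sigma)|\le Ch_0^{-b}/m$. Its terms in (6) total at most $Ch_0/m\le C_A\varepsilon_\rho\le C_A\ell/C_1$, by (3).

Choose $A$ and then $C_1$ large. For $\ell/8\le|D-u|\le\ell$, the mean $\mathbb ET_1$ then has the correct sign and has size at least $c\ell$. The bisection argument of Appendix E completes the proof. ∎

### G. Proof of Theorem 3

Take $\gamma_i=n$, independent uniform shifts, and $\Lambda_j=\lambda/J$ for all $j$. The movement labels are then uninformative, and the days are independent with a common law $P_\lambda$. Write $d_H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$.

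*1) Two profiles.* Put $\lambda_R=Ja\rho$, $\lambda_G=4-3\lambda_R$ and $\bar\rho=\lambda_R/\lambda_G\asymp\rho$. Let $\lambda^0$ equal $\lambda_G$ on $[0,\frac14]$ and $\lambda_R$ elsewhere. For a small constant $c_1$, set
$$\delta=c_1\varepsilon_\rho,\qquad h'=\delta^{1/(\beta+1)},\qquad h=\min\{h',1/(64n)\}.$$
By (3), the numbers $h'$, $n\delta$ and $\delta/h$ are as small as we wish. Fix a smooth probability density $\psi$ supported in $(\frac12,1)$. For $r\in\{h,h'\}$ define
$$\varphi_r(v)=\frac\delta r\,\psi\Big(\frac vr\Big)-\mathbf 1_{[0,\delta]}(v),\qquad\lambda^{r}(t)=\lambda^0(t)\Big(1+(1-\bar\rho)\,\varphi_r(\tfrac14-t)\Big).$$
The function $\varphi_r$ is supported in $[0,r]$, with $\int\varphi_r=0$, $\int|\varphi_r|=2\delta$ and $|\varphi_r|\le1$. So $\lambda^r$ is a probability density with green arc $[0,\frac14-\delta]$.

The bump in $\lambda^{h'}$ has bounded $\beta$-Hölder norm and variation. Hence $\lambda^0$ and $\lambda^{h'}$ give profiles satisfying Assumptions 1 and 3. They satisfy Assumption 2 as well, as the arc of length $\frac18$ following each switch shows. Their switch sets are at distance $\delta/2$ modulo rotation. We first compare $\lambda^0$ with the auxiliary density $\lambda^h$.

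*2) Comparing the likelihoods.* For a configuration $\omega$ of crossing times, let
$$Q(s)=e^{1-n}\prod_{x\in\omega}n\lambda^0(x-s),\qquad\tilde x=x-\tfrac14.$$
Relative to a unit-rate Poisson process, the densities of $P_{\lambda^0}$ and $P_{\lambda^h}$ are
$$p_0=\int Q(s)\,ds,\qquad p_1=\int Q(s)\prod_{x\in\omega}\big(1+(1-\bar\rho)\varphi_h(s-\tilde x)\big)\,ds.$$
They agree when $\omega$ is empty. Otherwise, call the points $x$ and $\tilde x$, for $x\in\omega$, *breakpoints*. They are almost surely distinct and divide the circle into *gaps*. On a gap $I$, the function $Q$ has a constant value $Q_I$. On its left and right neighbors $I^-$ and $I^+$, the value is at least $\bar\rho Q_I$. Therefore
$$3p_0\ge\sum_IQ_I\mu_I,\qquad\mu_I=|I|+\bar\rho\,(|I^-|+|I^+|).\tag{10}$$

Telescoping the product from left to right gives
$$p_1-p_0=(1-\bar\rho)\sum_{x\in\omega}\int Q(s)\,\varphi_h(s-\tilde x)\prod_{y\in\omega:\ \tilde y\in[\tilde x-h,\tilde x)}\big(1+(1-\bar\rho)\varphi_h(s-\tilde y)\big)\,ds.$$
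Since $\int\varphi_h=0$, the term of $x$ vanishes unless another breakpoint lies within $h$ of $\tilde x$.

For a gap $I$ with left endpoint $z$, let $\nu_I$ count the breakpoints in $[z-2h,z)$. At most $\nu_I+1$ terms involve $I$, and in each of them the product is at most $2^{\nu_I}$. If $\nu_I=0$ and $|I|>h$, the only possible such term vanishes. Hence
$$|p_1-p_0|\le\sum_IQ_IY_I,\qquad Y_I=2\delta\,4^{\nu_I}\,\mathbf 1\{\nu_I\ge1\text{ or }|I|\le h\}.\tag{11}$$

For any $y\ge|p_1-p_0|$ we have $(\sqrt{p_1}-\sqrt{p_0})^2\le2y^2/(p_0+y)$, with $0/0=0$. By (10), (11) and the Cauchy–Schwarz inequality,
$$(\sqrt{p_1}-\sqrt{p_0})^2\le6\sum_I\frac{Q_IY_I^2}{\mu_I+Y_I}\le6\sum_I\frac{Q_IY_I^2}{\mu_I+\delta}.$$
Now $Q(s)$ is the joint density of the shift and the configuration. Integrating and using rotation invariance gives
$$d_H^2(P_{\lambda^0},P_{\lambda^h})\le6\,\mathbb E\,\frac{Y_I^2}{|I|\,(\mu_I+\delta)}.\tag{12}$$
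Here $\omega$ is Poisson with intensity $n\lambda^0$, the gap $I$ is the one containing $0$, and an empty $\omega$ contributes zero.

*3) Bounding the expectation.* On the event $|I|>1/32$, the denominator is bounded below, and $Y_I\ne0$ requires $\nu_I\ge1$. Bound this part by summing over all breakpoints. Their expected number is $2n$. Seen from a point of a Poisson process, the remaining points form the same Poisson process, so each count $\nu$ is Poisson with mean at most $16nh\le1$. This part of (12) is therefore at most $C\delta^2n\cdot nh$.

Consider next the event $|I|\le1/32$. The breakpoints in $(-\frac18,\frac18)$ form a homogeneous Poisson process of rate $n(\lambda_G+\lambda_R)\in[3n,4n]$. Extend it to the real line. In the extension, the gap containing $0$ has a length $t$ with density at most $16n^2te^{-nt}$. The lengths $E_-,E_+$ of its neighbors are independent exponentials, independent of $t$.

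On the event considered, the actual neighbors have lengths at least $\bar E_\pm=\min\{E_\pm,1/(32n)\}$, and $\nu_I\ge1$ requires $E_-\le2h$. Given $t,E_-,E_+$, the count $\nu_I$ is dominated by one plus a Poisson variable of mean $8nh$. Thus $16^{\nu_I}$ has bounded conditional mean. This part of (12) is at most
$$Cn^2\delta^2\int_0^\infty e^{-nt}\;\mathbb E\,\frac{\mathbf 1\{t\le h\}+\mathbf 1\{E_-\le2h\}}{t+\delta+\bar\rho(\bar E_-+\bar E_+)}\,dt.\tag{13}$$

Put $\xi=\bar\rho+n\delta\le2$. The sum of two independent exponentials has a finite inverse moment, so $\mathbb E(\bar E_-+\bar E_+)^{-1}\le Cn$. The first indicator therefore contributes to the integral at most
$$C\int_0^h\frac{dt}{t+\delta+\bar\rho/n}=C\log(1+nh/\xi).$$

For the second indicator, drop $\bar E_-$ from the denominator and use $\Pr(E_-\le2h)\le8nh$. Its contribution is at most
$$Cnh\;\mathbb E\log\Big(2+\frac1{n\delta+\bar\rho\,n\bar E_+}\Big)\le Cnh\log(1+1/\xi).$$
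Here we used $n\delta+\bar\rho\,n\bar E_+\ge\xi\,n\bar E_+$ and $\mathbb E\log(1/(n\bar E_+))\le C$.

By concavity, $nh\log(1+1/\xi)\le\log(1+nh/\xi)$. The same inequality, with $\xi\le2$, absorbs the part with $|I|>1/32$. We conclude that
$$d_H^2(P_{\lambda^0},P_{\lambda^h})\le Cn^2\delta^2\log(1+nh/\xi)\le Cn^2\delta^2\,\Gamma(\delta).$$

*4) Conclusion.* If $h<h'$, then $h=1/(64n)$ and $\Gamma(\delta)\ge c$. Revealing the shift can only increase the Hellinger distance, so
$$d_H^2(P_{\lambda^h},P_{\lambda^{h'}})\le n\int\big(\sqrt{\lambda^h}-\sqrt{\lambda^{h'}}\big)^2\le Cn\delta^2/h\le Cn^2\delta^2\,\Gamma(\delta).$$
In all cases, the triangle inequality, subadditivity of $d_H^2$ over products and (2) give
$$d_H^2\big(P_{\lambda^0}^{\otimes m},P_{\lambda^{h'}}^{\otimes m}\big)\le C\Psi(\delta)\le Cc_1\le\tfrac14$$
for small $c_1$. The two laws are therefore within $1/2$ in total variation.

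An estimator whose error is below $\delta/4$ with probability $0.9$ would distinguish them with both error probabilities at most $0.1$. That requires total variation at least $0.8$. Hence the minimax error is at least $\delta/4=c_1\varepsilon_\rho/4$. ∎
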